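\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\LU}{L_{\textup{U}}}
\newcommand{\LM}{L_{\textup{M}}}
\newcommand{\LCM}{L_{\textup{CM}}}
\newcommand{\gM}{g_{\textup{M}}}
\newcommand{\gCM}{g_{\textup{CM}}}

\begin{document}
\title{A Square-Root Law for the Worst-Case Price of Unlabeled Memory in Universal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short sequences compress better when the encoder and the decoder share a memory of earlier sequences. If the memory comes from several sources, the usual benchmark is a code that is told which memorized sequences have the same source as the new one. We determine how much these labels can be worth, in the worst case over all source families.
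First, suppose that each of $T$ independent memorized sequences comes from the source of the new sequence with probability $p\le 1/2$. We turn any code that uses only those sequences into an exponential-time code that uses no labels. For all sources, its expected length is larger by at most $\Lambda(T,p)+O(\log T)$ bits, where $\Lambda(T,p)\sim H_b(p)\sqrt{T/(2\pi p(1-p))}$ as $pT\to\infty$ and $H_b$ is the binary entropy. An example shows that a loss of $\Lambda(T,p)$ cannot be avoided.
Then, we consider $K\ge2$ equally likely sources with i.i.d.\ parameters, and average the code lengths over the prior. For $K=2$ the worst-case loss is $\sqrt{2T/\pi}+O(\log T)$ bits.
Finally, in the same model, we show that the largest ratio between the gain of source-defined clustering and the gain of the best unlabeled code is asymptotic to $\frac{\log K}{\log T}\sqrt{T/((K-1)\ln(T/K))}$ as $T/K\to\infty$. It is attained by families on which unlabeled memory gives asymptotically no gain to any code.
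\end{abstract}

\section{Introduction}
A universal code must learn the statistics of its source while it compresses, and on a short sequence this learning can take up much of the codeword. Beirami, Sardari, and Fekri~\cite{BSF} studied how much is saved when the learning is done beforehand, on sequences that both ends have memorized. In their scenario, a server sends a packet through a relay that has seen $T$ earlier packets. The server is a compound of $K$ sources, so only part of the memory is relevant to the new packet.

For $K\ge2$, they showed that a single context tree of bounded depth, trained on the whole memory, can do worse than a code with no memory~\cite[Prop.~6]{BSF}. Their positive result~\cite[Thm.~7]{BSF} assumes \emph{source-defined clustering}: both ends know the source index, or \emph{label}, of every memorized packet. They proposed minimum description length (MDL) clustering as a substitute for the labels and left its optimality for all sequence lengths and memory sizes open. In~\cite{BHSF}, it was shown that the labels do not affect the leading term of the redundancy for smooth families of bounded dimension, as the packet length grows.

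Labeled and unlabeled samples have also been compared for classification~\cite{CC} and for estimating the centers of a Gaussian mixture~\cite{RBO}. From the viewpoint of one source, the other packets are a contamination in the sense of Huber~\cite{Huber}. They may form a majority, as in list-decodable learning~\cite{CSV}. We are not aware of an earlier sharp bound on the cost of missing labels in code length that holds at a given memory size for every family.

This paper finds such bounds. They show how much of the gain of~\cite[Thm.~7]{BSF} can be guaranteed once the labels are withdrawn. We address three questions:
1)~Given any code that relies on source-defined clustering, how many extra bits are needed to do without the labels?
2)~Which code achieves this?
3)~By what factor can the labels increase the memorization gain?

Describing the relevant part of the memory costs a number of bits that is linear in $T$. We show that the worst-case price grows only as $\sqrt T$, and we determine it up to an additive $O(\log T)$ for a source that produces at most half of the traffic. For equally likely sources with i.i.d.\ parameters, we answer the third question with the exact leading constant as $T/K\to\infty$. The upper bounds need no smoothness, separation, or bound on the dimension. The matching examples are specially constructed families, and we do not claim that low-order Markov sources attain them.

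\section{Background Review and Motivation}
\label{sec:background}
In this section, we recall what the standard arguments give. A \emph{packet} is an element of $\mc A^n$, where $\mc A$ is a finite alphabet, and a \emph{source} is a probability measure on $\mc A^n$. We write $\log$ for the logarithm in base $2$ and $\ln$ for the natural logarithm.

A \emph{code} $q$ assigns to a list $\by$ of memorized packets a strictly positive distribution $q(\cdot|\by)$ on $\mc A^n$. The length of $x$ is $\log(1/q(x|\by))$; we ignore the rounding loss of at most one bit. A code is \emph{symmetric} if it does not depend on the order of $\by$. Conditional entropies are infima of expected code lengths, since any conditional distribution can be made positive at arbitrarily small cost.

Let $\{\mu_\theta\}$ be a family of sources with a prior on $\theta$. If $X_1,X_2,\dots$ are i.i.d.\ packets from $\mu_\theta$ given $\theta$, then
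\[
h_j\triangleq H(X_{j+1}|X_1,\dots,X_j)
\]
is the best average length with $j$ relevant packets in the memory. It is nonincreasing in $j$, and $h_j\ge H(X_1|\theta)$.

In the \emph{compound model}, $\theta^{(1)},\dots,\theta^{(K)}$ are drawn independently from the prior. The labels $Z_1,Z_2,\dots$ are independent and uniform on $[K]=\{1,\dots,K\}$. Given these variables, the packets $Y_t\sim\mu_{\theta^{(Z_t)}}$ are independent. The memory is $\bY=Y^T=(Y_1,\dots,Y_T)$ and the new packet is $X=Y_{T+1}$. Let
\[
S=\{t\le T: Z_t=Z_{T+1}\},\qquad J=|S|,\qquad c=T/K .
\]
Thus $c$ is the mean number of memorized packets per source.

\begin{fact}
\label{fact:trivial}
In the compound model, $0\le H(X|\bY)-\E h_J\le TH_b(1/K)\le c\log(eK)$.
\end{fact}

Indeed, $\E h_J=H(X|\bY,S)$, so the difference is $I(X;S|\bY)\le H(S)$. The other standard argument is the chain rule that underlies progressive mixtures~\cite{YB}. Since $H(Y^{T+1})\le H(Y^{T+1},Z^{T+1})$, the difference in Fact~\ref{fact:trivial} is at most $\log K$ when averaged over the memory sizes $0,\dots,T$. At a given memory size, these arguments leave a gap between $\log K$ and about $c\log K$. We shall see that the worst case is of order $\sqrt c\log K$.

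\section{Fundamental Price of Unlabeled Memory}
\label{sec:setup}
In this section, we define the quantities to be bounded. In the compound model we compare the three schemes of~\cite{BSF}, each with its best code.
\begin{itemize}
\item Ucomp ignores the memory. Its average length is $\LU=h_0$.
\item UcompM uses the memory but no labels. Its average length is $\LM=H(X|\bY)$. This is a lower bound for every unlabeled scheme, including those that cluster the memory by MDL or any other rule.
\item UcompCM knows the labels, sends the index of the cluster of $X$, and codes $X$ from that cluster. Its average length is $\LCM=\log K+\E h_J$.
\end{itemize}
The memorization gains are $\gM=\LU/\LM$ and $\gCM=\LU/\LCM$, so that $\gCM/\gM=\LM/\LCM$. These are ratios of prior averages, whereas~\cite{BSF} uses a quantile under Jeffreys' prior. We write $\sup$ for the supremum over all $\mc A$, $n$, families, and priors, with $K$ and $T$ fixed.

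We also use a model with no prior, the \emph{contamination model}. Here $\mu$ and $\nu$ are arbitrary sources, and each position $t\le T$ belongs to $S$ independently with probability $p$. Given $S$, all packets are independent. The new packet $X$ and the packets $\bY_S$ have law $\mu$, and the others, which we call \emph{stray}, have law $\nu$. The loss of an unlabeled code $Q$ against a code $q$ that is given the right cluster is
\[
\mc R(Q,q;\mu,\nu,p)\triangleq\E\log\frac{q(X|\bY_S)}{Q(X|\bY)} .
\]
Given the parameters and $Z_{T+1}$, the compound model is a contamination model with $p=1/K$, in which $\nu$ is the mixture of the other sources. Finally, let
\[
P(j)=\binom Tj p^j(1-p)^{T-j},\qquad j^*=\lfloor (T+1)p\rfloor,\qquad
\Lambda(T,p)\triangleq P(j^*)\log\binom T{j^*}.
\]
Here $j^*$ is a mode of $P$. By Stirling's formula, as $pT\to\infty$ with $p\le1/2$,
\begin{equation}
\Lambda(T,p)=(1+o(1))\,H_b(p)\sqrt{\frac{T}{2\pi p(1-p)}} .
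\label{eq:Lambda}
\end{equation}

\section{Results on the Price of Unlabeled Memory}
In this section, we state the main results. They are proved in Secs.~\ref{sec:code}--\ref{sec:gain}.

\subsection{Arbitrary Codes and Sources}
The first theorem removes the labels from any given code.

\begin{theorem}
\label{thm:upper}
For every $T\ge2$ and every code $q$, there is a code $Q$, depending only on $q$ and $T$, such that for all sources $\mu,\nu$ and all $0<p\le1/2$,
\[
\mc R(Q,q;\mu,\nu,p)\le\Lambda(T,p)+17\log(7T).
\]
\end{theorem}

The code $q$ may be context tree weighting or any other compressor trained on the cluster. The bound does not depend on the packet length or on the number of parameters, and $Q$ does not know $p$ or $K$. The construction is explicit but takes time exponential in $T$. Next, we show that the first term is exact.

\begin{theorem}
\label{thm:lower}
Let $T\ge2$, $0<p\le1/2$, and $\delta>0$. There are a length $n$ and a code $q$ on $\{0,1\}^n$ such that, with $\nu$ uniform, every code $Q$ satisfies
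\[
\sup_\mu \mc R(Q,q;\mu,\nu,p)\ge\Lambda(T,p)-\delta .
\]
\end{theorem}

\subsection{Compound Sources: Difference of the Lengths}
The square-root law persists when all sources are drawn from one prior.

\begin{theorem}
\label{thm:compound}
In the compound model, the following hold.
\begin{enumerate}
\item If $K=2$, then $\sup(\LM-\LCM)=\sqrt{2T/\pi}+O(\log T)$.
\item As $c\to\infty$, $\sup(\LM-\LCM)=\Theta(\sqrt c\log K)$, uniformly in $K\ge2$.
\item If both $c\to\infty$ and $K\to\infty$, then $\sup(\LM-\LCM)=(1+o(1))\sqrt{c/(2\pi)}\,\log K$.
\end{enumerate}
\end{theorem}

In particular, no clustering algorithm comes within $o(\sqrt T)$ bits of source-defined clustering on all families, even for two sources.

\subsection{Compound Sources: Ratio of the Gains}
A large difference need not give a large ratio, since both lengths may be large. The worst ratio is governed by
\[
G(K,T)\triangleq\frac{\log K}{\log T}\sqrt{\frac{T}{(K-1)\ln(T/K)}} .
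\]

\begin{theorem}
\label{thm:gain}
In the compound model, as $c\to\infty$ and uniformly in $K\ge2$,
\[
\sup\frac{\LM}{\LCM}=(1+o(1))\,G(K,T).
\]
Moreover, there are finite families of sources of binary packets, with uniform priors, for which $\gCM=(1+o(1))G(K,T)$ and $\gM=1+o(1)$.
\end{theorem}

Hence $G(K,T)$ is a threshold for the gain of source-defined clustering. A gain of this size may be due entirely to the labels. A gain of $xG(K,T)$ with $x>1$ guarantees a gain of at least $(1-o(1))x$ without them.

\section{Memory-Assisted Compression Without Labels}
\label{sec:code}
In this section, we prove Theorem~\ref{thm:upper}. Suppose that relevant packets are added one at a time to a fixed set of stray packets. Whenever a new packet is expensive to code without labels, it reveals which packets are stray. The cost of identifying them is therefore paid only once, and it is spread over the likely values of $J$.

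There are two obstacles. The decoder does not know the order in which the packets were added. Also, at fixed $T$, the number of stray packets changes with $J$. The two lemmas below deal with these in turn.

For a symmetric code $f$, let $\ell_{j,k}(f)$ be its expected length on $X\sim\mu$ when the memory holds $j$ packets from $\mu$ and $k$ from $\nu$, all independent.

\begin{lemma}
\label{lem:peel}
Let $0\le a\le b$, $0\le k'\le k$, and $w=k-k'$. For $a\le j\le b$, let $f_j$ be a symmetric code for lists of $j+k'$ packets. There are symmetric codes $F_j$ for lists of $j+k$ packets such that, for all $\mu,\nu$,
\begin{equation}
\sum_{j=a}^b\bigl[\ell_{j,k}(F_j)-\ell_{j,k'}(f_j)\bigr]
\le\log\frac{\binom{a+k}{w}}{\binom kw}+\sum_{j=a+1}^b\log\frac{j+k}{j}.
\label{eq:peel}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $\by_{-B}$ for the list $\by$ with the positions in $B$ deleted; the remaining positions keep their names. For a list of $j+k$ packets, we define a distribution $W_j(\cdot|\by)$ on the sets $B$ of $w$ positions. Let $W_a$ be uniform, and put recursively
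\begin{align}
F_j(x|\by)&=\sum_B W_j(B|\by)\,f_j(x|\by_{-B}),\nonumber\\
W_j^+(B|\by,x)&=\frac{W_j(B|\by)\,f_j(x|\by_{-B})}{F_j(x|\by)},\nonumber\\
W_{j+1}(B|\by)&=\frac1{j+1+k}\sum_{t\notin B}W_j^+(B|\by_{-t},y_t).
\label{eq:update}
\end{align}
The first two lines are the usual Bayesian mixture and its update. The third averages over the choice of the most recent packet. Exchanging the sums over $B$ and $t$ shows that $W_{j+1}$ is a distribution. All weights are positive, and the construction commutes with permutations of the positions. Hence $F_j$ is a symmetric code.

Let $\by$ be the random memory in the definition of $\ell_{j,k}$, and fix a set $B_0$ of $w$ stray positions. Put
\[
\phi_j=\E\log W_j(B_0|\by),\qquad \phi_j^+=\E\log W_j^+(B_0|\by,X).
\]
The $j$th term on the left of~\eqref{eq:peel} is $\phi_j^+-\phi_j$, and $\phi_a=-\log\binom{a+k}w$.

In~\eqref{eq:update} with $B=B_0$, keep only the $j+1$ terms in which $y_t$ is relevant. The expected logarithm of each is $\phi_j^+$. By concavity of the logarithm,
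\[
\phi_{j+1}\ge\phi_j^+-\log\frac{j+1+k}{j+1}.
\]
Finally, the $\binom kw$ choices of $B_0$ give identically distributed weights $W_b^+$ whose sum is at most one. Jensen's inequality gives $\phi_b^+\le-\log\binom kw$. The claim follows from
\[
\sum_{j=a}^b(\phi_j^+-\phi_j)=\phi_b^+-\phi_a+\sum_{j=a}^{b-1}(\phi_j^+-\phi_{j+1}).
\]
\end{IEEEproof}

The denominator $\binom kw$ makes it cheap to add a few stray packets when many are already tolerated. We use this on successively shorter intervals, until every list has exactly $T$ packets.

\begin{lemma}
\label{lem:interval}
Let $q$ be symmetric, $T\ge2$, and $0\le a\le b\le3T/4$. There are symmetric codes $Q_{a,b,j}$, $a\le j\le b$, for lists of $T$ packets such that, for all $\mu,\nu$,
\[
\sum_{j=a}^b\bigl[\ell_{j,T-j}(Q_{a,b,j})-\ell_{j,0}(q)\bigr]\le\log\binom Ta+13(b-a+1)\log(7T).
\]
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:peel} to $f_j=q$ with $k'=0$ and $k=T-b$. The cost, that is, the right side of~\eqref{eq:peel}, is at most $\log\binom Ta+\Sigma$, where $\Sigma=\sum_{j=a+1}^b\log(T/j)$. If $a=b$ we are done.

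Otherwise, let $N=b-a+1$ and $r=\lceil eT/b\rceil\ge4$. The average of $\log(T/j)$ over $a<j\le b$ is at most its average over $1\le j\le b$, which is at most $\log(eT/b)$. Hence $\Sigma\le N\log r$.

We maintain a partition of $[a,b]$ into intervals, starting with a single part. For each $j$ in a part with right end $b'$, we hold a code for $j$ relevant and $T-b'$ stray packets. In one round, we split each part of length $N'$ into at most $r$ intervals of length at most $\lceil N'/r\rceil$. To each new interval $[a'',b'']$ we apply Lemma~\ref{lem:peel} with $k'=T-b'$ and $k=T-b''$. Since $w<N'$ and $k'\ge T/4$,
\[
\frac{\binom{a''+k}w}{\binom kw}=\prod_{i=0}^{w-1}\Bigl(1+\frac{a''}{k-i}\Bigr)\le e^{4bN'/T}.
\]
Thus the first terms of~\eqref{eq:peel} add up to at most $4(rb/T)N\log e\le22N$ in one round. The second terms add up to at most $\Sigma$, because $j+k\le T$. A round therefore costs at most $12N\log r$.

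After $\lceil\log N/\log r\rceil$ rounds, every part is a single point $j$, and its code accepts $T-j$ stray packets. The total cost is at most $\log\binom Ta+13N\log(rN)$, and $rN\le2rb\le7T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Averaging $q$ over the orderings of its memory does not increase its expected length on i.i.d.\ packets. We may therefore assume that $q$ is symmetric.

For $j>3T/4$, let $Q_{j,j,j}(x|\by)$ be the average of $q(x|\by_B)$ over all sets $B$ of $j$ positions. Given $|S|=j$, its loss is at most $\log\binom Tj\le T$. By Hoeffding's inequality, these values of $j$ contribute at most $Te^{-T/8}\le3$ to the expected loss.

Let $Q$ be the uniform mixture of all the codes $Q_{a,b,j}$ defined so far. Its length exceeds that of each of them by at most $3\log(T+1)$.

For $0<\lambda<P(j^*)$, the set $\{j\le3T/4:P(j)>\lambda\}$ is an interval $[a_\lambda,b_\lambda]$, since $P$ is unimodal. It contains $j^*$, and $j^*\le\lceil T/2\rceil$, so $\binom T{a_\lambda}\le\binom T{j^*}$. For $j\le3T/4$ we have $P(j)=\int\mathbf 1\{a_\lambda\le j\le b_\lambda\}\,d\lambda$, and so $\int(b_\lambda-a_\lambda+1)\,d\lambda\le1$. Integrating Lemma~\ref{lem:interval} over $\lambda$ gives
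\[
\mc R(Q,q;\mu,\nu,p)\le P(j^*)\log\binom T{j^*}+13\log(7T)+3\log(T+1)+3,
\]
which implies the theorem.
\end{IEEEproof}

\section{Sources That Hide Their Labels}
\label{sec:subspace}
In this section, we prove Theorems~\ref{thm:lower} and~\ref{thm:compound}. The example uses the threshold property of linear secret sharing~\cite{Shamir}. Linear dependence is also the test for inliers in robust subspace recovery~\cite{HM}.

Let $\mathbb F$ be the field with $2^s$ elements and let $D\le T$. The parameter $\theta$ is a uniform $(T+1)\times D$ matrix over $\mathbb F$. A packet from $\mu_\theta$ is $\theta v$, where $v$ is uniform on $\mathbb F^D$; it has $n=s(T+1)$ bits. Let $s\to\infty$ with everything else fixed. Up to $D$ independent copies of $v$ are linearly independent with probability $1-o(1)$. This has two consequences.
\begin{itemize}
\item[(a)] Any $D$ or fewer packets from one source are within $o(1)$, in total variation, of independent uniform vectors.
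\item[(b)] With probability $1-o(1)$, a further packet is a linear combination of $D$ given packets from its source in which every coefficient is nonzero.
\end{itemize}

In the contamination model with uniform $\nu$, let $U=\{1,\dots,T\}$ and $J=|S|$. In the compound model, let $U$ be the set of positions whose source has at most $D$ packets in the memory. We claim that in both models
\begin{equation}
H(X|\bY)-\E h_J\ge\E\Bigl[\mathbf 1\{J=D\}\log\binom{|U|}D\Bigr]-o(1).
\label{eq:hide}
\end{equation}

Since $H(X|\bY,J,U,S)=\E h_J$, the left side is at least $I(X;S|\bY,J,U)$. Condition on $J=D$ and on $U$. By symmetry, $S$ is a uniform $D$-subset of $U$, and it is independent of the packets outside $U$. By (a), the packets in $U$ are asymptotically uniform and independent of the labels and of the other packets. Hence the conditional entropy of $S$ given $\bY$ tends to $\log\binom{|U|}D$.

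On the other hand, the packets in $U$ are linearly independent with probability $1-o(1)$. By (b), $S$ is then, with probability $1-o(1)$, the support of the unique expansion of $X$ in these packets. Since $S$ ranges over a fixed finite set, its entropy given $(\bY,X)$ tends to zero. This proves~\eqref{eq:hide}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Take $D=j^*$, and let $q$ be a code whose average length is within $\delta/2$ of $\E h_J$. For any $Q$, the average of $\mc R(Q,q;\mu_\theta,\nu,p)$ over $\theta$ is at least $H(X|\bY)-\E h_J-\delta/2$. By~\eqref{eq:hide}, this is at least $\Lambda(T,p)-\delta$ for large $s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:compound}]
Apply Theorem~\ref{thm:upper} to codes that approach $\E h_J$, and average over the parameters. This gives $\LM-\E h_J\le\Lambda(T,1/K)+17\log(7T)$. Since $\log T=\log c+\log K$, the upper bounds follow from~\eqref{eq:Lambda} and from $\Lambda(T,1/2)=\sqrt{2T/\pi}+O(1)$. In the lower bounds, the term $\log K$ in $\LCM$ is absorbed by the error terms.

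For part 1, take $D=\lceil T/2\rceil$. If $J=D$, the other source has at most $D$ packets, so $|U|=T$. The right side of~\eqref{eq:hide} tends to $\Lambda(T,1/2)$.

For parts 2 and 3, take $D=\lceil c\rceil+1$, so that $P(D)\sim(2\pi c(1-1/K))^{-1/2}$. Condition on $J=D$. The number of other packets that share the source of a given stray packet is binomial with mean at most $c$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$~\cite{KB}. Hence each stray position lies in $U$ with probability at least $1/2$. By concavity,
\[
\log\binom{|U|}D\ge D\log\frac{|U|}D\ge D\,\frac{|U|-D}{T-D}\log\frac TD .
\]
The expectation in~\eqref{eq:hide} is thus at least $\frac12P(D)D\log(T/D)=\Omega(\sqrt c\log K)$, which proves part 2.

Now let $K\to\infty$ as well. Each of the other $K-1$ sources has at most $D$ packets with probability at least $1/2$, and for multinomial counts these events are negatively correlated. By Chebyshev's inequality, at least $K/4$ of them occur with probability $1-o(1)$. Each source has fewer than $c/2$ packets with probability $o(1)$. Therefore $|U|\ge T/10$ with probability $1-o(1)$, and the expectation in~\eqref{eq:hide} is at least $(1-o(1))P(D)D\log K$. This proves part 3.
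\end{IEEEproof}

\section{The Largest Ratio of the Gains}
\label{sec:gain}
In this section, we prove Theorem~\ref{thm:gain}. Fix $0<\epsilon<1/5$. All asymptotics are for $c\to\infty$, uniformly in $K\ge2$, and implied constants may depend on $\epsilon$. Put
\[
\Delta=\sqrt{c(1-1/K)\ln c},\qquad\text{so that}\qquad G\triangleq G(K,T)=\frac{c\log K}{\Delta\log T}.
\]
Since $\log K\le\log T\le(1+\log c)\log K$, we have $G=c^{1/2-o(1)}$. For fixed $x>0$ and integers $j=c-x\Delta+O(1)$, Stirling's formula gives the standard estimates
\begin{equation}
\PP[J=j]=c^{-(1+x^2)/2+o(1)},\qquad \PP[J\le j]=c^{-x^2/2+o(1)}.
\label{eq:moderate}
\end{equation}

\subsection{Upper Bound}
Write $L=\LCM$, and recall that $L\ge\log K$. Call a term \emph{negligible} if it is at most $c^{1/2-\delta+o(1)}L$ for some $\delta=\delta(\epsilon)>0$. Such a term is $o(GL)$. Let
\[
j_0=\lceil c-(1-\epsilon)\Delta\rceil,\quad j_1=\lfloor c-\epsilon\Delta\rfloor,\quad w=\lfloor(1-3\epsilon)K\Delta\rfloor,\quad t_0=T-w.
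\]
Monotonicity gives $h_{j_0}\PP[J\le j_0]\le L$, so $h_{j_0}$ is negligible by~\eqref{eq:moderate}. We can therefore afford to give up almost $\Delta$ packets per source. We spread the cost of the labels over that range of memory sizes, and use Lemma~\ref{lem:interval} when the cluster is unusually small.

\emph{Step 1: The entropy of the clustering.}
Let $\mc M$ be the $K$-tuple of multisets into which the labels divide $Y^{t_0}$. Call a packet \emph{light} if its probability under its own source is less than $c^{\epsilon-1}$, and \emph{heavy} otherwise. Let $\rho$ be the probability that a packet is light. Then $H(X_1|\theta)\ge\rho(1-\epsilon)\log c$, and hence
\begin{equation}
L\ge\rho(1-\epsilon)\log T.
\label{eq:light}
\end{equation}

Each source has at most $c^{1-\epsilon}$ heavy values. Given $Y^{t_0}$, we describe $\mc M$ as follows. For each source, we give a pointer to each of its heavy values that occurs, and the multiplicity of that value in its multiset. After these copies are removed from the pooled multiset, we give the labels of the remaining packets. Thus
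\[
H(\mc M|Y^{t_0})\le2Kc^{1-\epsilon}\log(T+1)+\rho T\log K .
\]
After division by $w+1$ the first term is negligible. By~\eqref{eq:light},
\begin{equation}
\frac{H(\mc M|Y^{t_0})}{w+1}\le\frac{GL}{(1-\epsilon)(1-3\epsilon)}+o(GL).
\label{eq:clusterentropy}
\end{equation}

\emph{Step 2: Clusters of ordinary size.}
Let $\Xi=(\mc M,Z_{t_0+1},\dots,Z_{T+1})$. By the chain rule,
\[
\sum_{t=t_0}^TI(Y_{t+1};\Xi|Y^t)\le H(\mc M|Y^{t_0})+(w+1)\log K.
\]
Fix a $t$ whose term is at most the average. Let $E'$ be the event that at least $j_0$ of $Z_1,\dots,Z_t$ equal $Z_{t+1}$. This event is determined by $\Xi$. Also, $(Y^t,\Xi)$ determines the multiset of earlier packets from the source of $Y_{t+1}$, so $H(Y_{t+1}|Y^t,\Xi,E')\le h_{j_0}$. It follows that
\[
\PP[E']\,H(Y_{t+1}|Y^t,E')\le h_{j_0}+I(Y_{t+1};\Xi|Y^t).
\]
Let $E$ be the event that at least $j_0$ of $Z_1,\dots,Z_t$ equal $Z_{T+1}$. By exchangeability,
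\begin{equation}
\PP[E]\,H(X|Y^t,E)\le h_{j_0}+\log K+\frac{H(\mc M|Y^{t_0})}{w+1}.
\label{eq:ordinary}
\end{equation}

\emph{Step 3: Small clusters.}
Let $\{\bY\}$ be the memory as a multiset, and put $e_j=H(X|\{\bY\},J=j)-h_j$. Given $J$, the order of the memory carries no information about $X$. As in Fact~\ref{fact:trivial}, we have $0\le e_j\le\log\binom Tj$. Given $J$, the pair $(X,\{\bY\})$ is independent of $S$, and hence of $E$. Conditioning on $J$ and on whether $E$ occurs, we obtain
\begin{equation}
\LM\le1+H(J)+\PP[E]\,H(X|Y^t,E)+\E h_J+\sum_j\PP[J=j,E^c]\,e_j .
\label{eq:split}
\end{equation}
Here $H(J)=O(\log c)$ and $\E h_J\le L$ are negligible.

Apply Lemma~\ref{lem:interval} with $a=0$ and $b=j_1$ to symmetric codes that approach the lengths $h_j$, and average over the parameters. This gives $\sum_{j\le j_1}e_j=O(c\log T)$. The terms with $j\le j_1$ in~\eqref{eq:split} thus add up to at most $\PP[J=j_1]\cdot O(c\log T)$, which is negligible by~\eqref{eq:moderate}.

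For $j>j_1$ we have $\PP[E^c|J=j]\le\PP[E^c|J=j_1]$. Given $J=j_1$, the event $E^c$ requires more than $j_1-j_0\ge(1-2\epsilon)\Delta-2$ elements of $S$ among the last $w$ positions. This count is hypergeometric with mean at most $(1-3\epsilon)\Delta$. The binomial Chernoff bound also holds for sampling without replacement~\cite{Hoeffding}, so the probability is $e^{-\Omega(\Delta)}$. Since $\E e_J\le c\log(eK)$, these terms are negligible too.

Combining~\eqref{eq:clusterentropy}--\eqref{eq:split} gives
\begin{equation}
\frac{\LM}{\LCM}\le\frac{(1+o(1))\,G}{(1-\epsilon)(1-3\epsilon)}.
\label{eq:gainupper}
\end{equation}

\subsection{A Family That Attains the Bound}
Let $M$ be the power of two in $[c\ln c,2c\ln c)$. Let $d$ be the number of distinct values among $J$ independent uniform draws from $[M]$, and let $\bar d=\E d=(1-o(1))c$. Put
\[
D=\lfloor\bar d-(1+\epsilon)\Delta\rfloor,\qquad \log R=\Bigl\lfloor(1-4\epsilon)\frac{c\log K}{\Delta}\Bigr\rfloor .
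\]
Let $\Phi$ be a table with $R^D$ rows, $M$ columns, and independent uniform entries in $[R]$. The parameter $\theta$ is a uniform row index. A packet from $\mu_\theta$ is $(u,\Phi(\theta,u))$ for a uniform column $u$, and so it has $\log(MR)$ bits. The table defines the family and is known to all codes. We first average over $\Phi$ and then fix a good table.

\emph{Step 1: With labels, the row is found.}
Let $m(j)=M(1-(1-1/M)^j)$, the mean number of distinct values in $j$ draws. This function is increasing, concave, and $1$-Lipschitz, and so $\bar d\le m(c)$. For $j_2=\lceil c-(1+\epsilon/2)\Delta\rceil$ it follows that $m(j_2)\ge D+\epsilon\Delta/2$.

Freedman's inequality~\cite{Freedman} states that a martingale with increments bounded by $1$, and with conditional variances summing to at most $v$, falls $x$ below its starting value with probability at most $\exp(-x^2/(2v+2x))$. Consider the Doob martingale of the number of distinct values in $j_2$ draws. Each increment is the centered indicator of a new value, multiplied by a number in $[0,1]$. We may thus take $v=j_2^2/M\le c/\ln c$. Together with~\eqref{eq:moderate}, this gives
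\[
\PP[d\le D]\le\PP[J<j_2]+e^{-\Omega(\ln^2c)}\le c^{-1/2-\epsilon/2+o(1)}.
\]
If the cluster shows more than $D$ distinct columns, the probability that a wrong row agrees with it is at most $1/R$. Once the row is known, only the column of $X$ has to be sent. Hence
\begin{equation}
\E_\Phi\LCM\le\log(KM)+\bigl(\PP[d\le D]+1/R\bigr)\log R=\log(KM)+o(\log K).
\label{eq:labeled}
\end{equation}

\emph{Step 2: Without labels, the packets say little about the table.}
Let $w'=\lceil\epsilon K\Delta\rceil$ and $T'=T+w'$. We prove that
\begin{equation}
I(\Phi;Y^{T'})=o(T\log K).
\label{eq:nothing}
\end{equation}
We use a second-moment calculation of the kind used for all-or-nothing transitions~\cite{NZ}.

Divide the $T'$ positions into classes with the same label and the same column. Let $\Gamma$ record the columns, this partition (but not the labels), and whether the $K$ row indices are distinct. Since $\Gamma$ is independent of $\Phi$, it suffices to bound $I(\Phi;Y^{T'}|\Gamma)$. Coinciding row indices contribute at most $K^2R^{-D}T'\log R=o(1)$, so we condition on a value of $\Gamma$ for which they are distinct.

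Let there be $N$ classes, of which $N_u$ have column $u$. Write $u_s$, $z_s$, and $\xi_s$ for the column, the label, and the table entry of class $s$. The labeling $z$ is uniform among those that are injective within each column. Its law is therefore at most $\kappa$ times the uniform law on $[K]^N$, where
\[
\kappa=\prod_u\prod_{i=0}^{N_u-1}(1-i/K)^{-1}.
\]
For $g\le K$ we have $-\sum_{i<g}\ln(1-i/K)=O(g(g-1)/K)$. Since $\E\sum_uN_u(N_u-1)\le T'^2/M$, it follows that $\E\log\kappa=O(T/\ln c)$.

Let $(\tilde\theta,\tilde z)$ be an independent copy of the row indices and the labeling given $\Gamma$. Let $\tilde\xi$ be the entries that it reads from the same table, and let $\tilde\E$ denote expectation over this copy. Given $\Gamma$ alone, $\xi$ is uniform on $[R]^N$. Jensen's inequality over $\Phi$ bounds the conditional information by
\begin{equation}
\E\log\bigl(R^N\PP[\xi|\Phi,\Gamma]\bigr)\le\E\log\tilde\E\bigl[R^N\PP_\Phi[\tilde\xi=\xi]\bigr].
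\label{eq:second}
\end{equation}

For each class $s$, draw an edge from the cell $(\theta^{(z_s)},u_s)$ to the cell $(\tilde\theta^{(\tilde z_s)},u_s)$. The tails are distinct and so are the heads, so the edges form disjoint paths and cycles. If there are $\gamma$ cycles, counting loops, then $R^N\PP_\Phi[\tilde\xi=\xi]=R^\gamma$.

Let $\mc I$ be the set of $i$ for which $\theta^{(i)}$ occurs in $\tilde\theta$. An edge $s$ on a cycle has $z_s\in\mc I$, and a cycle that is not a loop has at least two edges. Hence
\[
R^\gamma\le\prod_{s:\,z_s\in\mc I}\Bigl(R\,\mathbf 1\{\tilde\theta^{(\tilde z_s)}=\theta^{(z_s)}\}+\sqrt R\Bigr).
\]
The mean of this product over $\tilde z$ is at most $\kappa\prod_{i\in\mc I}(R/K+\sqrt R)^{d_i}$, where $d_i$ is the number of classes with label $i$. A given set $\mc I$ has probability at most $(KR^{-D})^{|\mc I|}$. Summing over $\mc I$, we bound~\eqref{eq:second} by
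\begin{equation}
\log\kappa+\E\sum_{i=1}^K\log\bigl(1+2^{\psi(d_i)}\bigr),\qquad
\psi(x)\triangleq\log K-D\log R+x\log\bigl(R/K+\sqrt R\bigr).
\label{eq:psi}
\end{equation}

Let $x_0=\bar d+2\epsilon\Delta=(1+o(1))c$. Since $K/\sqrt R\to0$,
\[
\psi(x_0)\le\bigl[(1+3\epsilon)(1-4\epsilon)-1+o(1)\bigr]c\log K<0 .
\]
The slope of $\psi$ lies in $[0,\log R]$, so $\log(1+2^{\psi(d_i)})\le1+(d_i-x_0)^+\log R$.

We now average over $\Gamma$ as well. We have $\E d_i\le\bar d+w'/K\le x_0$. Also, $d_i$ is a sum of negatively correlated indicators, so its variance is at most its mean. Hence $\E(d_i-x_0)^+=O(\sqrt c)$, and the average of~\eqref{eq:psi} is
\[
O\bigl(T/\ln c+K\sqrt c\log R\bigr)=O\bigl(T\log K/\sqrt{\ln c}\bigr).
\]
This proves~\eqref{eq:nothing}.

\emph{Step 3: The gains.}
For $t<T'$, the packet $Y_{t+1}$ reads a previously unread cell with probability at least $1-T'(1/K+R^{-D})/M=1-o(1)$. When $\Phi$ is not given, we therefore have $H(Y_{t+1}|Y^t)\ge(1-o(1))\log R$. The entropy $H(Y_{t+1}|Y^t,\Phi)$ is nonincreasing in $t$, so
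\[
\E_\Phi\LM\ge\frac1{w'}\sum_{t=T}^{T'-1}H(Y_{t+1}|Y^t,\Phi)
\ge(1-o(1))\log R-\frac{I(\Phi;Y^{T'})}{w'}=(1-o(1))\log R .
\]
The last step uses~\eqref{eq:nothing} and $w'\log R=\Theta(T\log K)$.

For every table, $\LM\le\LU\le\log(MR)=(1+o(1))\log R$ and $\LCM\ge\log(KM)=(1+o(1))\log T$. Apply Markov's inequality to $\log(MR)-\LM$ and, using~\eqref{eq:labeled}, to $\LCM-\log(KM)$. We obtain one table for which
\[
\LU\sim\LM\sim\log R,\qquad\LCM\sim\log T .
\]
For this family, $\gM=1+o(1)$ and $\gCM=(1-4\epsilon+o(1))G$. Letting $\epsilon\to0$ sufficiently slowly, here and in~\eqref{eq:gainupper}, completes the proof of Theorem~\ref{thm:gain}.\hfill$\blacksquare$

\section{Conclusion}
We compared source-defined clustering with the best use of an unlabeled memory, in the worst case over all source families. For a source with share $p\le1/2$ of the traffic, any code trained on its cluster can do without the labels at a price of $\Lambda(T,p)+O(\log T)$ bits, and the first term cannot be reduced. For $K$ equally likely sources with i.i.d.\ parameters, the largest ratio of the two gains is asymptotic to $G(K,T)$ as $T/K\to\infty$.

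Two questions remain. For fixed $K\ge3$, Theorem~\ref{thm:compound} gives the order of the worst difference of the lengths but not its leading constant. Also, our code takes exponential time, and we do not know for which families the same guarantee can be achieved efficiently.

\end{document}
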